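# Unitary transformations of empirical processes: sample size, transport and entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khmaladze showed that the empirical process of a sample from $F$ can be rotated into a process which, for large $n$, is a $G$-Brownian bridge, with any $G$ equivalent to $F$. We determine how large $n$ has to be, both for his rotation and for the best of all unitary transformations.

For the rotation, the squared error is of the order of the power of the best test of $F$ against $G$ at level $1/n$. In high dimension this puts a sharp threshold at $\log n=\mathrm{KL}(G\|F)$. For continuous data, every unitary transformation is dominated by a change of variables followed by a rotation, and this gives the exact trade-off between sample size and transport. For discrete data we give a necessary and sufficient condition for an accurate transformation to exist, and show that nonlinear reductions require the same condition. At subexponential sample sizes, testing problems for product distributions are classified by their entropy.

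## 1. Introduction

Take independent observations $X_1,\dots,X_n$ with distribution $F$, write $F\phi=\int\phi\,dF$, and put
$$v_n(\phi)=\frac1{\sqrt n}\sum_{i=1}^n[\phi(X_i)-F\phi],\qquad \phi\in L_2(F).$$
Let $v_G$ be the Brownian bridge of a second distribution $G$. By a *transformation* we mean a unitary operator $K:L_2(G)\to L_2(F)$ with $K1=1$. The process $\psi\mapsto v_n(K\psi)$ has the covariance of $v_G$, so its limit does not involve $F$.

On this observation Khmaladze [15] built a theory of distribution free testing for discrete and continuous data in any dimension. For equivalent $F\ne G$ his transformation, which we call the *rotation*, is
$$K_0\psi=l\psi-\frac{\langle l-1,l\psi\rangle_F}{1-Fl}\,(l-1),\qquad l=\sqrt{dG/dF}.\tag{1}$$
He concluded that all equivalent distributions pose the same testing problem.

This is a statement about the limit with $F$ and $G$ fixed. Section 4 of [15] asks how much the weight $l$ slows the convergence, and examines the question by simulation on the line. In high dimension two distributions are usually almost singular, and the answer decides whether the theory applies at all. One can also ask whether a better choice of $K$ would remove any difficulty.

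We measure the error of a transformation by
$$\Delta_n(K)=\sup_{|\psi|\le1}W\big(v_n(K\psi),\,v_G(\psi)\big),$$
where $W$ is the quadratic Wasserstein distance between the laws of two random variables. For a true empirical process from $G$ this error is $O(n^{-1/2})$, whatever $G$ and the dimension may be. We let $F$, $G$ and $K$ depend on $n$, and call a sequence of transformations *accurate* if $\Delta_n(K)\to0$. The following special case of Corollary 7 shows the kind of answer we obtain. Here $H$ is Shannon entropy.

**Proposition 1.** *Let $f$ and $g$ be positive distributions on one finite alphabet, $F=f^{\otimes d}$ and $G=g^{\otimes d}$. Let $n\to\infty$ with $\log n=o(d)$. Accurate transformations exist if and only if $H(g)\le H(f)$.*

Thus the single equivalence class of [15] splits according to entropy. There is a parallel with Bernoulli shifts, which are all unitarily equivalent but are isomorphic only when their entropies agree [18].

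Two kinds of method lead to distribution free tests in $\mathbb R^d$. The first moves the observations, as in the Rosenblatt transformation [20] and in ranks based on optimal transport [6, 10]. The second leaves them in place and weights them, as in the normalized scanning innovations [13] and in the rotations [14, 15], developed further in [1, 3]. To our knowledge the accuracy of the second kind has not been characterized. Theorem 4 shows that the two kinds are the ends of one scale, and that no unitary operator improves on this scale by more than a constant factor.

Several ingredients have precedents. The threshold $e^{\mathrm{KL}}$ is that of Chatterjee and Diaconis [4] for importance sampling with weights $l^2$. For the single sum $v_n(l)$ in the product case, it is the known threshold of normality for sums of random exponentials [2, 7]. The measure we attach to an operator resembles Kalton's representation of operators on $L_p$, $p\le 1$ [12]. The exponent in Corollary 7 is the error exponent of source coding [8], and the use of the Borsuk–Ulam theorem follows a standard argument for nonlinear widths.

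For the rotation, our lower bounds apply to the Kolmogorov–Smirnov statistic itself. For a general $K$ they concern the process indexed by all sets. Proposition 8 shows that this distinction cannot be removed.

Section 2 reduces accuracy to one quantity. Section 3 treats the rotation, then general transformations of continuous and of discrete distributions, and then rectangles. Section 4 gives examples.

## 2. Preliminaries: the unseen part of the variance

All spaces are standard Borel. The letters $c,C$ denote positive constants, absolute unless stated otherwise. For $\phi\in L_2(F)$ define
$$\omega_n(\phi)=\sup\Big\{\int t\phi^2\,dF:\ 0\le t\le1,\ Ft\le 1/n\Big\},\qquad \omega_n(K)=\sup_{|\psi|\le1}\omega_n(K\psi).$$
This is the largest part of $F\phi^2$ that can come from a region where at most one observation is expected. The function $\sqrt{\omega_n}$ is a norm, and
$$F\phi^2/n\le\omega_n(\phi)\le\min\{F\phi^2,\ (F\phi^4/n)^{1/2}\}.\tag{2}$$
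For every $R\ge0$ we also have
$$\omega_n(\phi)\le \frac Rn+\int_{\phi^2>R}\phi^2\,dF.\tag{3}$$
If $R$ is the upper $1/n$-quantile of $\phi^2$, each term on the right of (3) is at most $\omega_n(\phi)$. To see this, take for $t$ a multiple of $1_{\{\phi^2\ge R\}}$, and then take $t=1_{\{\phi^2>R\}}$.

For a distribution $Q\ll F$ put
$$\beta_n(Q)=\omega_n\big(\sqrt{dQ/dF}\big)=\sup\{Qt:\ 0\le t\le 1,\ Ft\le1/n\}.$$
This is the power of the Neyman–Pearson test of $F$ against $Q$ at level $1/n$, based on one observation.

**Lemma 1.** *If $F\phi^2\le1$, then*
$$c\,\omega_n(\phi)^2-C/n\le W\big(v_n(\phi),v_F(\phi)\big)\le C\sqrt{\omega_n(\phi)}.$$
*Hence a sequence of transformations is accurate if and only if $\omega_n(K)\to0$.*

*Proof.* By Rio [19], for i.i.d. centred $\zeta_i$ with variance $\sigma^2$, the distance $W$ between $n^{-1/2}\sum\zeta_i$ and $N(0,\sigma^2)$ is at most $C(E\zeta_1^4)^{1/2}/(\sigma\sqrt n)$. If $|\zeta_i|\le b$, this is at most $Cb/\sqrt n$. Apply it to $\phi1_{\{\phi^2\le R\}}$, with $R$ the quantile above. The rest of $\phi$ has $L_2$-norm at most $\sqrt{\omega_n(\phi)}$, and the upper bound follows.

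For the lower bound let $\phi_0=\phi-F\phi$, $\sigma^2=F\phi_0^2$ and $L=F\min(\phi_0^2,\phi_0^4/n)\le1$. Since $\cos u\ge1-u^2/2+\min(u^2,u^4)/25$,
$$|Ee^{iv_n(\phi)}|\ge\Big(1-\frac{\sigma^2}{2n}+\frac L{25n}\Big)^n\ge e^{-\sigma^2/2}-\frac1n+\frac L{50}.$$
The function $e^{iu}$ is 1-Lipschitz, so $W\ge L/50-1/n$. Splitting at $\phi_0^2=n$ and using the Cauchy–Schwarz inequality gives $\omega_n(\phi_0)\le L+\sqrt L$. Finally, $\omega_n(\phi)\le2\omega_n(\phi_0)+2/n$. ∎

The choice $t=\varepsilon1_{\{\phi^2>\varepsilon n\}}$ shows that $\omega_n(K)\to0$ implies the Lindeberg condition for $K\psi$, uniformly in $|\psi|\le1$. Accuracy therefore extends to all finite-dimensional distributions.

The next lemma shows that the requirement $K1=1$ costs only a constant.

**Lemma 2.** *For every unitary $J:L_2(G)\to L_2(F)$ there is a transformation $K$, equal to $\pm J$ plus an operator of rank one, with $\omega_n(K)\le15\,\omega_n(J)$ for all $n$.*

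*Proof.* Change the sign of $J$, if necessary, so that $e=J1$ has $Fe\le0$. Then $\|e-1\|_F\ge\sqrt2$. As in [15], follow $J$ by the reflection which exchanges $e$ and $1$. For $|\psi|\le 1$ this gives $K\psi=J\psi-\lambda(e-1)$ with $|\lambda|\le\sqrt2$. Since $\omega_n(1)=1/n\le\omega_n(J)$, the triangle inequality gives the factor $(1+2\sqrt2)^2<15$. ∎

Now fix a finite or countable partition $\mathcal P$ of the space of $G$, ignoring null cells, and define
$$\Pi_{K,\mathcal P}(dx,dy)=\sum_{B\in\mathcal P}(K1_B)^2(x)\,F(dx)\,G(dy\mid B).\tag{4}$$
Because $K$ is unitary, this is a probability measure with second marginal $G$. We call it the *plan* of $K$. It records from which points $x$ of the sample space the transformed process near $y$ draws its variance. Denote its first marginal by $Q_{K,\mathcal P}$.

**Lemma 3.** *Let $K$ be a transformation and $Q=Q_{K,\mathcal P}$.*

(i) *$\beta_n(Q)\le\omega_n(K)$ for all $n$.*

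(ii) *For every set $A$ there is a set $B$ such that $|G(B)-1/2|$ and $E|v_n(K1_B)|$ are both at most $\sqrt{Q(A^c)}+\sqrt{nF(A)}$.*

*Proof.* Let $\psi$ take independent symmetric values $\pm1$ on the cells of $\mathcal P$. The average of $\int t(K\psi)^2dF$ over these signs is $Qt$. This proves (i).

It also gives a choice of signs for which $\phi=K\psi$ has $\int_{A^c}\phi^2dF\le Q(A^c)$. Since $\int_A|\phi|\,dF\le\sqrt{F(A)}$,
$$E|v_n(\phi)|\le\sqrt{Q(A^c)}+2\sqrt{nF(A)},\qquad |G\psi|=|F\phi|\le\sqrt{Q(A^c)}+\sqrt{F(A)}.$$
Take $B=\{\psi=1\}$, so that $K1_B=(1+\phi)/2$. ∎

## 3. The main results and their corollaries

By Lemma 3, an accurate transformation has to draw its variance from places which the sample visits. We first apply this idea to the rotation. We then find which plans are available, and show that suitable operators attain the resulting bounds.

### 3.1. The case of the rotation

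For distributions in $\mathbb R^d$ write
$$u_n(x)=v_n(K_01_{(-\infty,x]}),\qquad D_n=\sup_x|u_n(x)|,\qquad D=\sup_x|v_G(x)|,$$
where $v_G(x)=v_G(1_{(-\infty,x]})$.

**Theorem 2.** *Let $F$ and $G$ be equivalent, $Fl\le a<1$, $n\ge3$ and $\beta=\beta_n(G)$. The constants below depend only on $a$.*

(i) *$\Delta_n(K_0)^2\le C\beta$. If $F$ has no atoms, then also $\Delta_n(K_0)^2\ge c\beta$.*

*Suppose further that $F$ and $G$ have densities in $\mathbb R^d$.*

(ii) *Under any coupling, $E\sup_x|u_n(x)-v_G(x)|^2\ge\beta/7$.*

(iii) *The Prokhorov distance between the laws of $D_n$ and $D$ is at most $C(d\log n)^{1/2}\beta^{1/8}$.*

(iv) *For every set $A$, $\ ED_n\le C\big(\sqrt{nF(A)}+\sqrt{d\,G(A^c)}\big)$.*

*Proof.* (i) Since $\|l-1\|_F^2=2(1-Fl)$, the coefficient of $l-1$ in (1) is at most $\sqrt{2/(1-a)}$ in absolute value when $|\psi|\le1$. So $\omega_n(K_0)\le C\beta$, and Lemma 1 gives the upper bound.

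If there are no atoms, there is a set $A$ with $F(A)=1/n$ and $G(A)=\beta$. By Lyapunov's convexity theorem there is a function $\psi$, equal to $\pm1$ on $A$ and to $0$ elsewhere, with $G\psi=F(l\psi)=0$. Then $K_0\psi=l\psi$, and $v_n(l\psi)=0$ whenever the sample misses $A$. This happens with probability at least $1/4$, whereas $v_G(\psi)$ is $N(0,\beta)$. Hence $W^2\ge c\beta$.

(ii) The process $v_G$ is continuous, while $u_n$ has a jump of at least $l(X_i)/\sqrt n$ at $X_i$. So the squared supremum is at least $\max_il^2(X_i)/(4n)$. Moreover,
$$E\max_i l^2(X_i)\ge(1-e^{-1})\int_0^\infty\min\{1,nF(l^2>s)\}\,ds=(1-e^{-1})\,n\beta .$$

(iv) Constants do not affect $v_n$. Therefore $u_n(x)=v_n(\phi_x)$, where $\phi_x=l\,(1_{(-\infty,x]}-\lambda_x)$ and $|\lambda_x|\le C$. For any set $M$, the class $\{\pm\phi_x1_M\}$ has envelope $Cl1_M$. Its uniform covering numbers relative to this envelope are at most $(C/\varepsilon)^{Cd}$. The entropy inequalities for empirical and Gaussian processes ([21], Theorem 2.14.1 and Corollary 2.2.8) give
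$$E\sup_x|v_n(\phi_x1_M)|+E\sup_x|v_F(\phi_x1_M)|\le C\sqrt{d\,G(M)}.\tag{5}$$
Use (5) with $M=A^c$. On $A$ use
$$E\sup_x|v_n(\phi_x1_A)|\le C\sqrt n\,F(l1_A)\le C\sqrt{nF(A)}.$$

(iii) We use Corollary 2.2 of [5] in the following form. Let a pointwise measurable class of centred functions have variances at most 1, constant envelope $b\ge1$, and uniform covering numbers at most $(A_0/\varepsilon)^v$, where $A_0\ge e$ and $v\ge1$. Put $V=v\log(nA_0b)$ and $\eta=b/\sqrt n$. For $0<\gamma<1$, the suprema of the empirical process and of its Gaussian limit can be coupled so that their difference exceeds
$$C\big(\gamma^{-1/2}V\eta+\gamma^{-1/2}V^{3/4}\eta^{1/2}+\gamma^{-1/3}V^{2/3}\eta^{1/3}\big)\tag{6}$$
with probability at most $C(\gamma+n^{-1}\log n)$.

Let $R$ be the upper $1/n$-quantile of $l^2$ under $F$, and let $M=\{l^2>R\}$. Then $R\le n\beta$ and $G(M)\le\beta$. After centring and division by a constant, the result applies to $\{\pm\phi_x1_{M^c}\}$ with $\eta\le C\sqrt\beta$ and $V\le Cd\log n$.

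Take $\gamma=(d\log n)^{1/2}\beta^{1/8}$; there is nothing to prove if $\gamma\ge1$. Then (6) is at most $C\gamma$. So is $n^{-1}\log n$, because $\beta\ge1/n$. By (5) and Markov's inequality, the contributions from $M$ exceed $\gamma$ with probability at most $C\gamma$. Since $v_F(\phi_x)$ is a $G$-Brownian bridge, (iii) follows. ∎

*Remark.* The lower bound in (i) holds for every operator which differs from multiplication by $l$ by an operator of finite rank. One only adds finitely many constraints in Lyapunov's theorem. This covers the operators of [15] for parametric families and for the mapping to Brownian motion.

**Corollary 3.** *Let $F$ and $G$ be equivalent distributions with densities in $\mathbb R^d$. Let $n,d\to\infty$ with $d^{-1}\log n\to r<\infty$. Suppose there is $I>0$ such that $G(|d^{-1}\log l^2-I|>\varepsilon)$ is exponentially small in $d$ for every $\varepsilon>0$.*

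(i) *If $r>I$, the rotation is accurate, and the Prokhorov distance between $D_n$ and $D$ is exponentially small.*

(ii) *If $r<I$, then $D_n\to0$ in probability. The test which compares $D_n$ with a fixed quantile of $D$ has limiting power zero against all contiguous alternatives.*

In the usual examples $I$ is the limit of $\mathrm{KL}(G\|F)/d$.

*Proof.* Take $r'$ strictly between $r$ and $I$, and put $A=\{l^2>e^{dr'}\}$. Then $F(A)\le e^{-dr'}$. The analogous set $A'$ with exponent $I/2$ shows that $Fl\le\sqrt{F(A')}+\sqrt{1-G(A')}\to0$, so Theorem 2 applies.

If $r>I$, then (3) gives $\beta\le e^{dr'}/n+G(A)$, which is exponentially small. If $r<I$, both terms in Theorem 2(iv) tend to zero, and $D_n\to0$ persists under contiguous alternatives. The quantiles of $D$ stay away from zero, because $D\ge|v_G(B)|$ for an orthant $B$ with $G(B)=1/2$. ∎

### 3.2. Continuous distributions: transport and rotation

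The rotation leaves every observation where it is. We now allow all transformations, and keep account of how far they move the data.

Let $F$ and $G$ be distributions without atoms on a compact metric space, for example $[0,1]^d$. Let $\varrho(x,y)\ge0$ be a continuous cost, and let $T(Q,G)$ be the least expected cost over couplings of $Q$ and $G$. Define the *displacement* of $K$ as
$$\delta(K)=\liminf\int\varrho\,d\Pi_{K,\mathcal P},$$
where $\mathcal P$ runs over finite partitions whose largest diameter tends to zero. The proof below shows that a change of variables has its usual transport cost as its displacement. It also shows that $\delta(K_0)=0$ if $\varrho$ vanishes on the diagonal.

**Theorem 4.** *Let $\varepsilon>0$.*

(i) *For every transformation $K$ there is $Q\ll F$ such that $T(Q,G)\le\delta(K)+\varepsilon$ and $\beta_n(Q)\le\omega_n(K)$ for all $n$.*

(ii) *For every $Q\ll F$ there is a transformation $K$ such that $\delta(K)\le T(Q,G)+\varepsilon$ and $\omega_n(K)\le15\beta_n(Q)$ for all $n$. It consists of an invertible change of variables, a multiplication and one reflection.*

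So any unitary transformation can be replaced by one of this simple form. The displacement grows arbitrarily little, and $\omega_n$ grows by at most a factor 15, for all sample sizes at once.

*Proof.* (i) Choose $\mathcal P$ whose plan costs at most $\delta(K)+\varepsilon$. Put $Q=Q_{K,\mathcal P}$ and apply Lemma 3.

(ii) Replace $Q$ by $Q'=(1-\eta)Q+\eta F$ with small $\eta>0$. Then $Q'$ is equivalent to $F$ and $\beta_n(Q')\le\beta_n(Q)$. There is a coupling $\Pi$ of $Q'$ and $G$ with cost at most $T(Q,G)+\varepsilon/2$.

Divide the space into finitely many small cells $S_i$. Since there are no atoms, we can split $S_i$ into pieces $A_{ij}$, and $S_j$ into pieces $B_{ij}$, with
$$Q'(A_{ij})=G(B_{ij})=\Pi(S_i\times S_j).$$
Map $A_{ij}$ onto $B_{ij}$ by an isomorphism of measure spaces. The resulting map $\tau$ is invertible up to null sets and carries $Q'$ to $G$. If the cells are small enough, uniform continuity gives $\int\varrho(x,\tau x)\,dQ'\le T(Q,G)+\varepsilon$.

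The operator
$$J\psi=\sqrt{dQ'/dF}\;\psi\circ\tau$$
is unitary, and $\omega_n(J)=\beta_n(Q')$. Under its plan, $x$ has distribution $Q'$ and $y$ lies in the cell of $\tau x$. So the cost of this plan tends to $\int\varrho(x,\tau x)\,dQ'$.

Let $K=\pm J+N$ be given by Lemma 2, where $N\psi=e\langle h,\psi\rangle_G$ and $\|e\|_F=1$. By the Cauchy–Schwarz inequality, the $L_1$-distance between the plans of $K$ and $J$ is at most
$$2\Big(\sum_{B\in\mathcal P}\|N1_B\|_F^2\Big)^{1/2}\le2\|h\|_G\max_{B\in\mathcal P}\sqrt{G(B)}.$$
This tends to zero with the diameter of $\mathcal P$, because $G$ has no atoms and the space is compact. Hence $K$ and $J$ have the same displacement. ∎

For product distributions the trade-off has an exact exponent. Let $f,g$ be distributions without atoms on a compact metric space $S$. On $S^d$ use the cost $d^{-1}\sum_j\varrho(x_j,y_j)$, and put
$$R(\delta)=\inf\{\mathrm{KL}(q\|f):\ T(q,g)\le\delta\}.$$

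**Corollary 5.** *Let $F=f^{\otimes d}$, $G=g^{\otimes d}$, and $n,d\to\infty$ with $d^{-1}\log n\to r<\infty$. Accurate transformations with $\limsup\delta(K)\le\delta$ exist if $r>R(\delta)$, and do not exist if $r<R(\delta)$.*

*Proof.* If $r>R(\delta)$, take $q$ with $T(q,g)\le\delta$ and $\mathrm{KL}(q\|f)<r$. By (3) and the law of large numbers, $\beta_n(q^{\otimes d})\to0$. Apply Theorem 4(ii) with $\varepsilon=1/d$.

Now let $r<R(\delta)$. Distributions on $S$ form a compact set, on which $T$ is jointly continuous and $\mathrm{KL}$ is lower semicontinuous. Hence $r<R(\delta+\eta)$ for some $\eta>0$. Let $L_x$ be the empirical distribution of the $d$ coordinates of $x$, and put
$$A=\{x:\ T(L_x,g)\le\delta+\eta\}.$$
By Sanov's theorem [9], $F(A)\le1/n$ for large $d$.

Suppose the transformations exist. Lemma 1 and Theorem 4(i) give couplings of $Q$ and $G$ with cost at most $\delta+o(1)$ and with $Q(A)\le\beta_n(Q)\to0$. But the cost of a pair $(x,y)$ is at least $T(L_x,L_y)$, and $L_y\to g$ in probability. So the expected cost is at least $\delta+\eta-o(1)$, a contradiction. ∎

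Suppose $\varrho$ vanishes exactly on the diagonal. Then $R(0)=\mathrm{KL}(g\|f)$, so the rotation has the best exponent among all transformations with vanishing displacement. At the other end, $R(\delta)=0$ only when $\delta\ge T(f,g)$. With a subexponential sample, therefore, *every accurate unitary transformation moves the data asymptotically at least as far as optimal transport does*.

### 3.3. Discrete distributions: which testing problems are equivalent

For discrete data there is an obstruction even when displacement is free, and it does not depend on linearity. To state this, let $\mathcal H=\{h:\ |h|\le1,\ Gh=0\}$.

We say that the problem of testing $G$ is *contained* in the problem of testing $F$ if there are distributions $P_h$, $h\in\mathcal H$, on the space of $F$, with $P_0=F$, which have the following property. Whenever $\|h_n-h_n'\|_G\to s$ along a subsequence, the log-likelihood ratio of $P_{h_n}^{\otimes n}$ to $P_{h'_n}^{\otimes n}$ converges in distribution, under the latter, to $N(-s^2/2,s^2)$.

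The local alternatives $(1+h/\sqrt n)G$ have this property. The definition asks that they have counterparts near $F$ which are equally hard to tell apart. The map $h\mapsto P_h$ is arbitrary and need not be continuous.

Let $F$ and $G$ have positive probabilities on the same number $M\le\infty$ of points. Arrange them as $p_1\ge p_2\ge\cdots$ and $\pi_1\ge\pi_2\ge\cdots$, respectively. Put
$$\bar F(m)=\sum_{i>m}p_i,\qquad\bar G(m)=\sum_{i>m}\pi_i,\qquad \varepsilon_n=\sup_{0\le m<M}\bar G(m)\min\Big\{1,\frac1{n\bar F(m)}\Big\}.$$

**Theorem 6.** *For all $F$, $G$ and $n$,*
$$\varepsilon_n\le\inf_K\omega_n(K)\le C\varepsilon_n^{1/3}.\tag{7}$$
*If $F$ and $G$ depend on $n$, the following are equivalent:*

(a) *$\varepsilon_n\to0$;*

(b) *accurate transformations exist;*

(c) *the problem of testing $G$ is contained in the problem of testing $F$.*

We do not claim that the exponent $1/3$ is optimal. The transformation behind the upper bound sends the $i$th largest atom of $G$ to the $i$th Haar function.

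**Lemma 4.** *For the uniform distribution on $m\le M$ points, with $m$ finite, there is an orthonormal basis $e_1,\dots,e_m$ such that*
$$\Big\|\sum_{i\le m}\psi_i\sqrt{\pi_i}\,e_i\Big\|_{L_4}\le C\qquad\text{whenever all }|\psi_i|\le1 .$$

*Proof.* Starting from the whole set, at depth 0, split every set of at least two points into two parts whose sizes differ by at most one. To each split attach the normalized function of mean zero which is constant on the two parts and vanishes elsewhere. Put $e_1=1$ and number the other functions in order of depth.

Sets at depth $k$ have $\lfloor m/2^k\rfloor$ or $\lceil m/2^k\rceil$ points. So only the last depth can be incomplete, and the functions at depth $k$ have indices $i>2^k$. They have disjoint supports and satisfy $e_i^2\le5\cdot2^k$.

The contributions of successive depths to the sum are thus martingale differences, bounded by $(5\cdot2^k\pi_{2^k})^{1/2}$. Since the $\pi_i$ decrease, $\sum_k2^k\pi_{2^k}\le2$. Azuma's inequality completes the proof. ∎

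*Proof of Theorem 6.* **The lower bound in (7).** In the bases of normalized indicators of points, $K$ is an orthogonal matrix $U$. For the partition into points, the measure $Q$ of Lemma 3 has masses $Q_j=\sum_iU_{ji}^2\pi_i$. Hence
$$Q\{1,\dots,m\}=\sum_iw_i\pi_i,\qquad 0\le w_i\le1,\quad \sum_i w_i=m,$$
and this is at most $\pi_1+\dots+\pi_m$. Thus
$$Q\{j>m\}\ge\bar G(m).\tag{8}$$
Use the test $t=\min\{1,1/(n\bar F(m))\}1_{\{j>m\}}$ in Lemma 3(i).

**The upper bound in (7).** We may assume $\varepsilon_n<1$. Let $m\ge1$ be the smallest index with $\bar G(m)\le\varepsilon_n^{1/3}$, and put $\theta=\bar F(m-1)$. Since $\bar G(m-1)>\varepsilon_n^{1/3}$, the definition of $\varepsilon_n$ gives $n\theta\ge\varepsilon_n^{-2/3}$.

There are disjoint sets $A_1,\dots,A_m$ with $F(A_j)\ge\theta/(2m)$. If $p_m\ge\theta/(2m)$, take the first $m$ points. Otherwise the points $i\ge m$ have masses below $\theta/(2m)$ and total mass $\theta$. They can then be collected successively into $m$ sets with masses between $\theta/(2m)$ and $\theta/m$.

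For $i\le m$ define
$$J\Big(\frac{1_{\{i\}}}{\sqrt{\pi_i}}\Big)=\sum_{j=1}^m\frac{e_i(j)}{\sqrt{mF(A_j)}}\,1_{A_j}.$$
These functions are orthonormal, so $J$ extends to a unitary operator. Let $|\psi|\le1$, and let $\psi'$ be its restriction to the first $m$ points. Lemma 4 gives $F(J\psi')^4\le C/\theta$, while $\|J(\psi-\psi')\|_F^2\le\bar G(m)$. By (2),
$$\omega_n(J)\le C(n\theta)^{-1/2}+2\bar G(m)\le C\varepsilon_n^{1/3}.$$
Lemma 2 completes the proof of (7). By Lemma 1, (a) and (b) are equivalent.

For (c) we use the criterion of Oosterhoff and van Zwet [17]. For $n$ i.i.d. observations, the log-likelihood ratio of a density $p$ to a density $p'$ converges under $p'$ to $N(-s^2/2,s^2)$ if and only if
$$4n\int(\sqrt p-\sqrt{p'})^2\to s^2,\qquad n\int_{|p-p'|\ge\eta p'}(\sqrt p-\sqrt{p'})^2\to0\quad\text{for all }\eta>0.\tag{9}$$
Their negligibility condition is automatic when the summands are identically distributed.

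**(b) implies (c).** Put
$$dP_h=\frac{(1+Kh/(2\sqrt n))^2}{1+\|h\|_G^2/(4n)}\,dF.$$
By the uniform Lindeberg condition, $2\sqrt n(\sqrt{dP_h/dF}-1)-Kh\to0$ in $L_2(F)$, uniformly in $h$. This gives the first part of (9).

For large $n$, the set in the second part lies in $\{|Kh|+|Kh'|>\eta'\sqrt n\}$, where $\eta'>0$ depends only on $\eta$. This set has $F$-probability $O(1/n)$. The integral of $(Kh-Kh')^2$ over it is therefore $O(\omega_n(K))$, which tends to zero.

**(c) implies (a).** Suppose (c) holds and (a) fails. Along a subsequence there are $\gamma>0$ and $m=m_n\ge1$ with $\bar G(m)>\gamma$ and $n\bar F(m)\le1/\gamma$.

Regard $z_h=2\sqrt n(\sqrt{P_h}-\sqrt F)$ as a vector in $\ell_2$. Since (9) holds for arbitrary sequences $h_n,h_n'$, we have, uniformly in $h$ and $h'$,
$$\|z_h-z_{h'}\|=\|h-h'\|_G+o(1),\qquad\langle z_h,\sqrt F\rangle=-\frac{\|z_h\|^2}{4\sqrt n}=o(1).$$
The second part of (9), with $h'=0$, gives
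$$\sum_{j>m}z_h(j)^2\le4\eta^2n\bar F(m)+o(1)$$
for every $\eta>0$. So this sum tends to zero uniformly as well.

For $|\psi|\le1$ put $h=(\psi-G\psi)/2$. Let $\Phi(\psi)\in\mathbb R^m$ consist of the first $m$ coordinates of $2z_h+(G\psi)\sqrt F$. The last two displays show that, for some positive $\eta_n\to0$,
$$\big|\,\|\Phi(\psi)-\Phi(\psi')\|-\|\psi-\psi'\|_G\big|\le\eta_n\qquad\text{for all }\psi,\psi'.\tag{10}$$

Choose a finite $N>m$ with $\sum_{m<i\le N}\pi_i>\gamma$. Restrict $\Phi$ to the cube $[-1,1]^N$ of functions which vanish beyond $N$. Take a partition of unity subordinate to finitely many $L_2(G)$-balls of radius $\eta_n$ covering the cube, and use it to average the values of $\Phi$ at their centres. By (10), this gives a continuous map $\tilde\Phi$ within $2\eta_n$ of $\Phi$.

The union of the $m$-dimensional faces of the cube is symmetric and $(m-1)$-connected. Hence there is a continuous odd map from the sphere $S^m$ into it ([16], Section 5.3). By the Borsuk–Ulam theorem, some $\psi$ in this union satisfies $\tilde\Phi(\psi)=\tilde\Phi(-\psi)$. Then (10) gives $2\|\psi\|_G\le5\eta_n$.

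But all except at most $m$ of the first $N$ coordinates of $\psi$ equal $\pm1$. So $\|\psi\|_G^2\ge\sum_{m<i\le N}\pi_i>\gamma$, a contradiction. ∎

**Corollary 7.** *Let $f,g$ be positive distributions on one finite alphabet, $F=f^{\otimes d}$ and $G=g^{\otimes d}$. Let $n,d\to\infty$ with $d^{-1}\log n\to r<\infty$, and put*
$$r^*=\min\{\mathrm{KL}(q\|f):\ H(q)\ge H(g)\}.$$

(i) *If $r>r^*$, conditions* (a)–(c) *hold.*

(ii) *If $r<r^*$, they fail. Moreover, for any transformations $K$ there are sets $B$ with $G(B)\to1/2$ and $v_n(K1_B)\to0$ in probability.*

(iii) *If $r=0$, they hold if and only if $H(g)\le H(f)$. In particular, each of the two testing problems is contained in the other if and only if $H(f)=H(g)$.*

*Proof.* Condition (a) means that $\bar G(m)\to0$ along every subsequence on which $n\bar F(m)$ is bounded. In (i) and (iii), let $m=m_n$ be such a sequence.

(i) Take $q$ with $\mathrm{KL}(q\|f)<r$ and $H(q)\ge H(g)$. Then $\beta_n(q^{\otimes d})\to0$. So the $m$ largest atoms of $F$ have $q^{\otimes d}$-probability tending to one. If $g$ is uniform, then $q=g$ and $\bar G(m)\to0$.

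Otherwise, move $q$ slightly towards the uniform distribution, so that $H(q)>H(g)$. The law of large numbers for $\log q^{\otimes d}$ gives $\log m\ge dH(q)-o(d)$. Since $\pi_i\le1/i$,
$$\bar G(m)\le G\{y:\ -\log G(\{y\})>\log m\},\tag{11}$$
and this tends to zero.

(ii) By compactness there is $\eta>0$ such that $H(q)\ge H(g)-\eta$ implies $\mathrm{KL}(q\|f)>r+\eta$. Let $m$ be the number of words whose empirical entropy is below $H(g)-\eta$. The method of types [8] gives
$$\log m\le d(H(g)-\eta)+o(d),\qquad n\bar F(m)\to0.$$
The first relation implies $\bar G(m)\to1$. Now use (8) and Lemma 3(ii) with $A=\{j>m\}$.

(iii) If $H(g)>H(f)$, then $r^*>0$ and (ii) applies. Suppose $H(g)\le H(f)$, and note that $\bar F(m)\to0$. If $f$ is uniform, then $\bar G(m)\le\bar F(m)$. If it is not, the central limit theorem for $-\log F(\{X_1\})$ forces
$$\frac{\log m-dH(f)}{\sqrt d}\to\infty .$$
Then (11) tends to zero by Chebyshev's inequality. ∎

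*Remark.* The gain over the rotation can be exponential. If $f$ is uniform and $g$ is not, the rotation needs $\log n\ge d\,\mathrm{KL}(g\|f)-o(d)$, however the words are relabelled. The transformation of Theorem 6 needs only $n\to\infty$. If instead $g$ is uniform, then $r^*=\mathrm{KL}(g\|f)$, and no method improves the exponent of the rotation.

### 3.4. Rectangles: a bound free of the dimension

The sets in Corollary 7(ii) may be complicated. If accuracy is needed only on individual rectangles, the exponential cost can be avoided by rotating one coordinate at a time. This requires conditional distributions, as the Rosenblatt transformation does. Unlike that transformation, it applies to discrete data without randomization. For binary data the resulting orthonormal system is essentially that of [11].

**Proposition 8.** *Let $G=g_1\otimes\dots\otimes g_d$. Suppose the conditional distribution $F_j$ of $x_j$ given $x_1,\dots,x_{j-1}$ is equivalent to $g_j$, with $dg_j/dF_j\le b$. Then there is a transformation $K$ such that, for all $B=B_1\times\dots\times B_d$,*
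$$W\big(v_n(K1_B),v_G(1_B)\big)\le Cn^{-\alpha},$$
*where $\alpha>0$ depends only on $b$.*

*Proof.* For each value of the preceding coordinates, let $l_j=\sqrt{dg_j/dF_j}$ and
$$K_j\psi=-l_j\psi+\frac{\langle l_j+1,l_j\psi\rangle_{F_j}}{1+F_jl_j}(l_j+1).$$
This is a transformation from $L_2(g_j)$ to $L_2(F_j)$, and $|K_j\psi|\le4\sqrt b$ when $|\psi|\le1$. Define
$$K(\psi_1\otimes\dots\otimes\psi_d)(x)=\prod_j(K_j\psi_j)(x_j).$$
Integrating out $x_d,x_{d-1},\dots$ in turn shows that $K$ preserves inner products.

It is onto, by induction on $d$. Indeed, if $\phi$ is orthogonal to its range, then $F_d(\phi\,K_d\psi_d)$ is orthogonal to the range in $d-1$ variables, and so vanishes. Letting $\psi_d$ run over a basis gives $\phi=0$.

The function $z=K_j1_{B_j^c}$ satisfies $F_jz=F_jz^2=g_j(B_j^c)$ and $|z|\le4\sqrt b$. Hence $F_j(1-z)^4\le1+\kappa g_j(B_j^c)$, with $\kappa$ depending only on $b$. Integrating in the same order gives
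$$F(K1_B)^4\le\exp\Big(\kappa\sum_jg_j(B_j^c)\Big)\le G(B)^{-\kappa}.$$
By (2),
$$\omega_n(K1_B)\le\min\{G(B),\,G(B)^{-\kappa/2}n^{-1/2}\}\le n^{-1/(\kappa+2)}.$$
Lemma 1 completes the proof. ∎

## 4. Some illustrations

One of the examples simulated in [15] has the beta density $30x^2(1-x)^2$ and the uniform target. The Neyman–Pearson region consists of two intervals at the ends of $[0,1]$, so
$$\beta_n(G)\sim2(20n)^{-1/3}.$$
By Theorem 2, $\Delta_n(K_0)$ is of exact order $n^{-1/6}$. No coupling with the Brownian bridge achieves a smaller order for the root mean square of the uniform distance. At $n=200$, about 13% of the variance of the underlying white noise comes from a region which is expected to hold one observation.

Next, let $F$ be the centred normal distribution in $\mathbb R^d$ with unit variances and all correlations equal to $\gamma\in(0,1)$. The target suggested in [15] is the product of the marginals, which here is the standard normal distribution. In the eigenbasis of the covariance matrix, $\log l^2$ is a sum of independent quadratic terms. Corollary 3 applies with
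$$I=\frac12\Big(\frac\gamma{1-\gamma}+\log(1-\gamma)\Big)>0,$$
so the rotation needs exponentially many observations.

Take instead the product of $N(0,1-\gamma)$ distributions as the target. It differs from $F$ in one direction only, and $l^2\le(1+d\gamma/(1-\gamma))^{1/2}$. By (3), $\beta_n(G)=O(\sqrt d/n)$. The rotation is now accurate as soon as $n/\sqrt d\to\infty$, and Theorem 2(iii) gives the approximation of the Kolmogorov–Smirnov statistic with $n$ polynomial in $d$.

The difference comes from the order of the arguments in the divergence. Among product distributions, the product of the marginals minimizes $\mathrm{KL}(F\|G)$. The sample size is governed by $\mathrm{KL}(G\|F)$, whose minimizer is the mean-field approximation of $F$.
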